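# A Short Proof of Stationarity Transfer for Smoothed Minimax Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-mean-exp smoothing replaces the largest of several candidate losses by a differentiable function. Sert (2026) proved that a small gradient of the smoothed loss certifies approximate stationarity of the unsmoothed one. The theorem has two parts: an explicit bound at positive temperature, and Clarke stationarity in the limit. Its proof uses renormalized weights for the first part and a compactness argument for the second. We obtain both parts from one triangle inequality, by moving each candidate gradient to its nearest point in a convex hull. The hypotheses and constants are unchanged. No renormalization, subsequence, limiting multiplier, or subdifferential calculus is needed. We also shorten the proof of the accompanying smoothness theorem.

***Keywords*:** minimax optimization; adversarial training; entropic smoothing; Clarke stationarity; gradient consistency.

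## 1 Introduction

Adversarial training minimizes an average of worst-case losses (Madry et al., 2018). With $K$ fixed candidate perturbations per example, this objective is an average of finite maxima, and it need not be differentiable. Sert (2026) smooths each maximum at a temperature $\tau$. An optimizer then controls the gradient of the smoothed objective, and one must say what this implies for the original objective.

The answer is the stationarity transfer theorem (Sert, 2026, Theorem 9). We take it as the main theorem of that paper, since it is the result presented there as absent from earlier work. Its proof follows the *weights* that the smoothed gradient assigns to the candidates. It renormalizes them in one part and extracts a convergent subsequence of them in the other. We leave the weights alone and move the *gradients*. Each candidate then contributes its weight times a distance, and one of these two factors is always small. This note makes three contributions.

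- We prove both parts of the transfer theorem as two substitutions into one inequality.
- We read off a finite error bound for the limiting part, and show that the constant in the other part is optimal.
- We prove the smoothness theorem (Sert, 2026, Theorem 6) by differentiating one scalar function.

The two theorems are known; our contribution lies in the proofs. Section 2 discusses earlier work, Section 3 contains the proofs, Section 4 compares them with existing ones, and Section 5 concludes.

## 2 Related Work

Two lines of work bear on the transfer theorem. Section 2.1 concerns the zero-temperature limit, and Section 2.2 concerns positive temperature.

### 2.1 Smoothing and gradient consistency

Exponential smoothing is a classical method for finite minimax problems (Nesterov, 2005; Polak et al., 2003; Xu, 2001). The principle that limits of smoothed gradients are Clarke subgradients belongs to the theory of gradient consistency (Chen, 2012). Burke et al. (2013) develop it for integral-convolution smoothing, and Burke & Hoheisel (2013) develop it for convex composite functions through epi-convergence. Liu et al. (2025) prove Clarke stationarity of cluster points for log-mean-exp smoothing over compact sets, assuming Lipschitz gradients. The usual elementary argument passes to limiting weights. Sert (2026) uses it, as does Zhao (2026, Theorem 8.2) for a different smoothing.

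### 2.2 Bounds at positive temperature

The closest work is Sert (2026), from which we take the statements, the notation, and the elementary weight bound in (3). Luo, Liu, et al. (2026) obtain approximate Clarke stationarity from log-sum-exp smoothing of a single finite maximum. Luo, Wang, & Liu (2026, Lemma 2.4) use quadratic regularization, for which the smoothed gradient lies exactly in the hull of the nearly active gradients. That argument does not apply to Gibbs weights, which are never zero. The smoothness constant $\beta+G^2/\tau$ also appears in Liu et al. (2025, Lemma 5).

Our tools are standard. Inequality (5) is a form of Jensen's inequality for the distance to a convex set (see Boyd & Vandenberghe, 2004, Chapter 3). We did not find it used to prove the two parts of the transfer together. Identity (8) adapts the familiar covariance formula for the Hessian of a log-partition function.

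## 3 Methodology

This section fixes the notation (Section 3.1), proves the main theorem (Section 3.2), and proves the smoothness theorem (Section 3.3). None of the proofs relies on a result from the works above.

### 3.1 Problem setting

Let $U\subset\mathbb R^p$ be open. For examples $i=1,\dots,n$ and candidates $k=1,\dots,K$, let $\ell_{ik}\colon U\to\mathbb R$ be continuously differentiable. The min-max objective and its smoothing at temperature $\tau>0$ are

$$F_K(\theta)=\frac1n\sum_i\max_k\ell_{ik}(\theta),\qquad F_\tau(\theta)=\frac1n\sum_i\tau\log\Big(\frac1K\sum_k e^{\ell_{ik}(\theta)/\tau}\Big).\tag{1}$$

The gap of a candidate is the continuous function $\gamma_{ik}=\max_m\ell_{im}-\ell_{ik}\ge0$. For every $i$ and $\theta$, at least one gap is zero. For $\rho\ge0$, define the nonempty compact convex sets

$$C_i^\rho(\theta)=\operatorname{conv}\{\nabla\ell_{ik}(\theta):\gamma_{ik}(\theta)\le\rho\},\qquad \mathcal G_\rho(\theta)=\frac1n\sum_iC_i^\rho(\theta).\tag{2}$$

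Differentiating (1) gives

$$\nabla F_\tau=\frac1n\sum_{i,k}q_{ik}\nabla\ell_{ik},\qquad q_{ik}=\frac{e^{-\gamma_{ik}/\tau}}{\sum_m e^{-\gamma_{im}/\tau}}\le e^{-\gamma_{ik}/\tau}.\tag{3}$$

The bound holds because one term of the denominator equals $1$. For each $i$, the weights $q_{ik}$ are positive and sum to $1$.

The Clarke subdifferential $\partial_CF_K(\theta)$ is, by definition (Clarke, 1990), the set of vectors $v$ such that

$$\langle v,u\rangle\le\limsup_{\theta'\to\theta,\ t\downarrow0}\frac{F_K(\theta'+tu)-F_K(\theta')}{t}\qquad\text{for all }u\in\mathbb R^p.$$

Sert (2026) identifies this set with $\mathcal G_0(\theta)$ by citing Clarke's maximum and sum rules. Only the easy inclusion is needed:

$$\mathcal G_0(\theta)\subset\partial_CF_K(\theta).\tag{4}$$

To check it, write $v\in\mathcal G_0(\theta)$ as $\nabla h(\theta)$, where $h=\frac1n\sum_{i,k}\lambda_{ik}\ell_{ik}$ and each $\lambda_i$ is a fixed probability vector on the maximizers at $\theta$. Then $h\le F_K$, with equality at $\theta$. Hence $F_K(\theta+tu)-F_K(\theta)\ge t\langle v,u\rangle+o(t)$, which gives (4).

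### 3.2 Stationarity transfer

The next statement is Theorem 9 of Sert (2026).

**Theorem 1 (Stationarity transfer).** Let $K\ge2$, and suppose $\|\nabla\ell_{ik}\|\le G$ on $U$ for all $i,k$.

(a) For all $\theta\in U$, $\tau>0$, and $\rho>0$,
$$\operatorname{dist}\big(0,\mathcal G_\rho(\theta)\big)\le\|\nabla F_\tau(\theta)\|+2G(K-1)e^{-\rho/\tau}.$$

(b) Whenever $\tau_j\downarrow0$, $\theta_j\to\bar\theta\in U$, and $\nabla F_{\tau_j}(\theta_j)\to0$, the limit satisfies $0\in\partial_CF_K(\bar\theta)$.

*Proof.* Let $C_1,\dots,C_n$ be nonempty compact convex sets. In (3), replace each $\nabla\ell_{ik}(\theta)$ by its nearest point in $C_i$. By convexity the resulting vector lies in $\frac1n\sum_iC_i$, so the triangle inequality gives

$$\operatorname{dist}\Big(0,\frac1n\sum_iC_i\Big)\le\|\nabla F_\tau(\theta)\|+\frac1n\sum_{i,k}q_{ik}\operatorname{dist}\big(\nabla\ell_{ik}(\theta),C_i\big).\tag{5}$$

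In both uses below, $C_i$ is a hull of gradients, so every distance in the sum is at most $2G$.

For (a), take $C_i=C_i^\rho(\theta)$. If $\gamma_{ik}(\theta)\le\rho$, the distance is zero. Each $i$ has at most $K-1$ other candidates, and their weights are at most $e^{-\rho/\tau}$ by (3).

For (b), take $C_i=C_i^0(\bar\theta)$ and $(\theta,\tau)=(\theta_j,\tau_j)$. If $\gamma_{ik}(\bar\theta)=0$, the distance tends to zero, since $\nabla\ell_{ik}(\theta_j)\to\nabla\ell_{ik}(\bar\theta)\in C_i$. Otherwise the weight tends to zero, since $\gamma_{ik}(\theta_j)/\tau_j\to\infty$. The left side of (5) does not depend on $j$, so it is zero. Thus $0\in\mathcal G_0(\bar\theta)\subset\partial_CF_K(\bar\theta)$. ▫

The short argument loses nothing in the constant of (a), as the next example shows.

**Example 1 (Tightness).** Take $n=p=1$, $G>0$, and $\rho'>\rho$. Let $\ell_{11}(\theta)=\rho'+G\theta$ and $\ell_{1k}(\theta)=-G\theta$ for $k\ge2$. Then $\mathcal G_\rho(0)=\{G\}$ and $\nabla F_\tau(0)=G(1-2m)$, where $m=(K-1)/(K-1+e^{\rho'/\tau})$. For small $\tau$ we have $m\le1/2$, so
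$$\operatorname{dist}\big(0,\mathcal G_\rho(0)\big)-|\nabla F_\tau(0)|=2Gm.$$
The ratio of $2Gm$ to $2G(K-1)e^{-\rho/\tau}$ tends to $1$ when we let $\rho'\downarrow\rho$ and then $\tau\downarrow0$.

Because the proof of (b) selects no subsequence, it also gives a bound before the limit is taken.

**Corollary 2 (Finite form of the limit).** In the setting of Theorem 1, let $U$ be convex and let each $\nabla\ell_{ik}$ be $\beta$-Lipschitz. Fix $\theta,\bar\theta\in U$ and put $r=\|\theta-\bar\theta\|$. Let $\bar\gamma$ be the smallest positive gap at $\bar\theta$, or $\infty$ if there is none. Then, for every $\tau>0$,

$$\operatorname{dist}\big(0,\partial_CF_K(\bar\theta)\big)\le\|\nabla F_\tau(\theta)\|+\beta r+2G(K-1)e^{-(\bar\gamma-2Gr)/\tau}.\tag{6}$$

*Proof.* Use (4) and (5) with $C_i=C_i^0(\bar\theta)$. For each $i$, the candidates with zero gap at $\bar\theta$ have distance at most $\beta r$ and total weight at most $1$. The gaps are $2G$-Lipschitz, so the at most $K-1$ other candidates satisfy $\gamma_{ik}(\theta)\ge\bar\gamma-2Gr$. Bound their weights by (3) and their distances by $2G$. ▫

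### 3.3 Smoothness of the regularized loss

The complexity bound of Sert (2026) combines Theorem 1 with a smoothness theorem for general base measures. We prove that theorem here; it plays no role in Section 3.2.

**Assumption 1.** The set $U$ is open and convex, and $\nu$ is a probability measure on a set $\Delta$ of perturbations. The loss $\ell\colon U\times\Delta\to\mathbb R$ is bounded and measurable. For $\nu$-almost every $\delta$, the function $\ell(\cdot,\delta)$ is differentiable, and its gradient is $\beta$-Lipschitz with norm at most $G$.

**Theorem 3 (Smoothness).** Under Assumption 1, let $\Phi_\tau^\nu(\theta)=\tau\log\int e^{\ell(\theta,\delta)/\tau}\,\mathrm d\nu(\delta)$. Let $q_\theta$ be the probability measure whose $\nu$-density is proportional to $e^{\ell(\theta,\cdot)/\tau}$. Then

$$\nabla\Phi_\tau^\nu(\theta)=\mathbb E_{\delta\sim q_\theta}\nabla_\theta\ell(\theta,\delta),\tag{7}$$

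and this gradient is $(\beta+G^2/\tau)$-Lipschitz on $U$.

*Proof.* All integrands below and their derivatives are bounded, so we may differentiate under the integral. This gives (7). Fix $\theta_0,\theta_1\in U$ at distance $r$, and a unit vector $u$. For $s\in[0,1]$, interpolate the losses and their gradients linearly:

$$L_s=(1-s)\,\ell(\theta_0,\cdot)+s\,\ell(\theta_1,\cdot),\qquad Y_s=\big\langle u,\ (1-s)\nabla_\theta\ell(\theta_0,\cdot)+s\nabla_\theta\ell(\theta_1,\cdot)\big\rangle.$$

Let $\mathbb E_s$ and $\operatorname{Cov}_s$ refer to the probability measure with $\nu$-density proportional to $e^{L_s/\tau}$. The quotient rule gives

$$\frac{\mathrm d}{\mathrm ds}\,\mathbb E_sY_s=\mathbb E_s(Y_1-Y_0)+\frac1\tau\operatorname{Cov}_s(Y_s,\,L_1-L_0).\tag{8}$$

Almost everywhere, $|Y_1-Y_0|\le\beta r$, $|Y_s|\le G$, and $|L_1-L_0|\le Gr$. By the Cauchy–Schwarz inequality, (8) is therefore at most $(\beta+G^2/\tau)r$. The mean value theorem gives the same bound for $\mathbb E_1Y_1-\mathbb E_0Y_0=\langle u,\nabla\Phi_\tau^\nu(\theta_1)-\nabla\Phi_\tau^\nu(\theta_0)\rangle$. Take the supremum over $u$. ▫

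## 4 Results and Discussion

This section identifies the steps that have been removed (Section 4.1) and states the limitations (Section 4.2).

### 4.1 Comparison with earlier proofs

The original proof is the only earlier proof of the full two-part statement that we know, and its part (b) is the usual elementary argument for gradient consistency. Table 1 compares it with ours. Both start from (3).

**Table 1.** Steps in the two proofs of the transfer theorem.

| Task | Sert (2026) | This note |
|---|---|---|
| Part (a) | Bound the inactive mass, form two renormalized averages, and compare their mixture with one of them | Put $C_i=C_i^\rho(\theta)$ in (5) |
| Part (b) | Extract convergent weights from the simplex, identify their support, and pass to the limit in the gradient formula | Put $C_i=C_i^0(\bar\theta)$ in (5) |
| Link to $\partial_CF_K$ | Cite Clarke regularity, the maximum rule, and the sum rule | Check (4) from the definition |

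The two parts merge because (5) allows the hulls and the weights to be computed at different points. In (b) the target set is then fixed. We never need the active weights to converge, and in general they do not.

Two other routes to (b) are familiar. One uses the epi-convergence theory of Burke & Hoheisel (2013), which is more general and rests on substantial variational analysis. The other treats $\nabla F_\tau$ as an approximate subgradient of $F_K$, which requires a bound on the mean gap and a uniform first-order remainder. Either route leaves (a) to a separate argument.

For Theorem 3, the original proof differentiates the Gibbs density along a segment of parameters. It then applies Fubini's theorem, bounds an $L^1$ distance, and splits the gradient difference in two. Interpolating the losses and gradients reduces these steps to (8), still without second derivatives of $\ell$.

### 4.2 Limitations

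The original proofs are already short and elementary, so the gain is one of economy rather than of depth. Theorem 1 has the same scope as before: it concerns finitely many fixed candidates. It does not cover the maximum over the whole perturbation set, or candidates regenerated during training. The iteration bound of Sert (2026, Corollary 10) follows from Theorems 1 and 3 and the stochastic gradient analysis of Ghadimi & Lan (2013), and we have not changed that deduction.

## 5 Conclusion

Both parts of the stationarity transfer theorem follow from inequality (5). It charges each candidate its Gibbs weight times its distance from a convex hull. Active candidates have small distance, and inactive candidates have small weight. This proves the theorem with its original hypotheses and its optimal constant, and it gives a finite form of the zero-temperature limit.
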